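# WINDOW COUPLINGS AND EXACT ENTROPY TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hagerty and Draper showed that, among *iid* sources on $n$ states with a given min-entropy, the near-uniform source maximizes the expected values of their collision, compression and partial collection statistics. We show that it is extremal sample by sample. Any such source can be coupled with the near-uniform source so that, in all windows of consecutive outputs at once, the near-uniform source shows at least as many distinct states. The proof uses anticommuting matrices to place the changes of side of a biased coin inside those of a fair coin. The coupling gives the exact worst-case passing probability, at every sample size, of any increasing combination of these statistics. Here the compression statistic has no dictionary; with a dictionary we need an explicit correction. For min-entropy thresholds of at most $\log_2 n-2.55$ bits, the same source is also the worst of all *iid* sources below the threshold.

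## 1. Two Dice with the Same Entropy

Take two four-sided dice, weighted $(\frac12,\frac14,\frac18,\frac18)$ and $(\frac12,\frac16,\frac16,\frac16)$. Each has one bit of min-entropy. The second is *near-uniform*: apart from its likeliest face, it is fair. In [1], Hagerty and Draper show that the second die scores higher on average on three statistics that measure how rarely faces repeat. Each statistic needs its own computation, and each computation ends at the same die. This suggests some questions.

**Question 1.1.** *Can the dice be rolled together so that the second shows at least as many distinct faces as the first in every stretch of consecutive rolls?*

**Question 1.2.** *Is the second die more likely to pass a test, even a test that computes several statistics on the same rolls?*

**Question 1.3.** *Does it remain the worst case among dice with less than one bit of min-entropy?*

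The answer to the first question is yes, for all dice (Theorem 3.1). This answers the second for every test that is increasing in the numbers of distinct faces seen in windows. We answer the third for thresholds that are not too close to full entropy (Theorem 3.5). Outputs are *iid* throughout.

Some one-statistic consequences are known. Wong and Yue [2] proved that evening out the probabilities stochastically increases the number of distinct outcomes in a single window. The corresponding results for collision times and collection times are in [3] and [4]. These results extend by independence to disjoint blocks. They do not cover overlapping windows, which arise in Maurer's compression statistic [5] and whenever two statistics share data. The compression estimator in NIST SP 800-90B [6] and its refinements in [7] pass from a mean to a confidence bound by a Gaussian approximation. Recent work [8, 9] determines the sample complexity of min-entropy estimation up to constant factors, using frequency counts. We ask instead for the exact worst-case law of the statistics in [1]. To our knowledge, neither the coupling nor its two-state form, Theorem 3.2, has appeared before.

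Section 2 defines the order, and section 3 proves the coupling. Section 4 treats the statistics, section 5 turns them into tests, and section 6 states what remains open.

## 2. The Window Order

Fix $n\ge2$ states. A distribution $\mathbf p$ has min-entropy $H_\infty(\mathbf p)=-\log_2\max_i p_i$. For $\theta\in[\frac1n,1]$, the near-uniform distribution is

$$\mathbf p_\theta=(\theta,\varphi,\dots,\varphi),\qquad \varphi=\frac{1-\theta}{n-1}.$$

A **window** is a set of consecutive times. Let $N_I(x)$ be the number of distinct states that the sequence $x$ takes in the window $I$.

**Definition 2.1.** For sequences of equal length, write $x\sqsubseteq y$ if $N_I(x)\le N_I(y)$ for every window $I$. A statistic $S$ is **window-monotone** if $x\sqsubseteq y$ implies $S(x)\le S(y)$. Write $\mathbf p\preceq\mathbf q$ if, for every length $t$, an *iid* sample $X$ from $\mathbf p$ and an *iid* sample $Y$ from $\mathbf q$ can be coupled so that $X\sqsubseteq Y$ with probability one.

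We use Strassen's theorem [10] in its finite form. Two random elements of a finite preordered set can be coupled with the first below the second if and only if every upward closed set has at least as much probability under the second. Thus $\mathbf p\preceq\mathbf q$ exactly when

$$\mathbb P_{\mathbf p}[S\ge m]\le\mathbb P_{\mathbf q}[S\ge m] \tag{2.1}$$

for every window-monotone $S$ and every $m$. It follows that $\preceq$ is transitive and is preserved under limits of distributions. It is also unaffected by relabeling the states of either source.

If $\mathbf p\preceq\mathbf q$, there is also a stationary coupling of the two infinite sequences with $X\sqsubseteq Y$. To see this, concatenate independent copies of the coupling of length $t$ and shift by a uniform offset. Both marginals are *iid*, and a fixed window $I$ violates the order with probability at most $|I|/t$. Any weak limit point as $t\to\infty$ is the required coupling.

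## 3. Extremal Sources

**Theorem 3.1 (Domination).** *Let $\mathbf p$ be any distribution on $n$ states and let $\theta=\max_ip_i$. Then $\mathbf p\preceq\mathbf p_\theta$.*

As in [1], we reach $\mathbf p_\theta$ by averaging two probabilities at a time. The work lies in showing that one such step respects the window order, and this is a statement about coins.

A coin of **bias** $\varepsilon$ produces *iid* tosses $x_0,\dots,x_t\in\{-1,1\}$ with mean $\varepsilon$. Its **change set** is $\{l:x_{l-1}\ne x_l\}$. The law of this set is the same for $\varepsilon$ and $-\varepsilon$.

**Theorem 3.2 (Coins).** *Let $0\le\delta\le\varepsilon\le1$, and suppose that $\delta\le\varepsilon^2$ or $\delta\ge1/\sqrt2$. For every $t$, coins of bias $\varepsilon$ and $\delta$ can be coupled so that the change set of the first is contained in that of the second. In particular, this holds for every $\varepsilon$ when $\delta=0$.*

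The change set of a fair coin is a uniformly random set. So the case $\delta=0$ says that a certain one-dependent process of density $(1-\varepsilon^2)/2$ is dominated by a product measure of density $\frac12$. By [11], one-dependence alone guarantees domination by a nontrivial product measure only up to density $\frac14$.

### 3.1. A Discounted Inequality

Put $s_l=x_{l-1}x_l$. Call a function $g(x)$ an **increasing indicator** if it is a nondecreasing $\{0,1\}$-valued function of $(s_1,\dots,s_t)$. Note that $g(-x)=g(x)$. By Strassen's theorem, Theorem 3.2 is equivalent to

$$\mathbb E_\varepsilon[g]\ge\mathbb E_\delta[g]\quad\text{for every increasing indicator }g, \tag{3.1}$$

where the subscript denotes the bias. By continuity we may assume $0<\varepsilon<1$. In the rest of this section, $\mathbb E$ without a subscript is the uniform average over $\{-1,1\}^{t+1}$, and

$$\beta=1-\varepsilon^2,\qquad \rho_l(x)=\prod_{i=l}^t(1+\varepsilon x_i),\qquad \rho_{t+1}=1.$$

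The next lemma borrows two ideas. Lyons [12] derived stochastic domination for determinantal measures from exterior algebra. Huang [13] used a signing of the hypercube whose square is scalar. We weight a signing of this kind geometrically, so that it fixes the square root of the biased law.

**Lemma 3.3 (Discounted inequality).** *For every increasing indicator $g$,*

$$\sum_{j=0}^{t-1}\beta^{j}\,\mathbb E[x_j\rho_{j+1}g]\ge0. \tag{3.2}$$

*Proof.* For $1\le l\le t+1$, let $L_l$ negate the coordinates $x_0,\dots,x_{l-1}$. For $l\le t$, it negates $s_l$ and fixes every other $s_i$. On real functions of $x$, with inner product $\langle f,f'\rangle=\mathbb E[ff']$, define

$$(\gamma_lf)(x)=x_lf(L_lx)\quad(1\le l\le t),\qquad(\gamma_{t+1}f)(x)=f(-x).$$

Since $L_l$ fixes $x_l$, each $\gamma_l$ is symmetric and $\gamma_l^2=I$. If $l<m$, then $L_m$ negates $x_l$, while $L_l$ fixes $x_m$ when $m\le t$. Hence $\gamma_l\gamma_m=-\gamma_m\gamma_l$. Let $c=\sqrt\beta$ and

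$$\Gamma=\sum_{l=1}^t\varepsilon c^{\,l-1}\gamma_l+c^{\,t}\gamma_{t+1}.$$

The squares of the coefficients sum to one, so $\Gamma^2=I$. Thus $\Gamma$ is symmetric and has norm one.

**A fixed vector.** Let $w(z)=\sqrt{1+\varepsilon z}$, and put

$$\psi(x)=\prod_{i=1}^tw(x_i),\qquad\psi_l=\psi\circ L_l.$$

Note that $\psi_1=\psi$. For $z=\pm1$ we have $w(z)w(-z)=c$, and therefore

$$\varepsilon z\,w(z)=w(z)-c\,w(-z).$$

Applying this to the coordinate $x_l$ gives $\varepsilon\gamma_l\psi=\psi_l-c\,\psi_{l+1}$ for $l\le t$. Since $\gamma_{t+1}\psi=\psi_{t+1}$, the sum defining $\Gamma\psi$ telescopes, and $\Gamma\psi=\psi$.

**The norm bound.** Using $\|\Gamma\|=1$, then $g^2=g$ and $\Gamma\psi=\psi$, we obtain

$$\langle g\psi,\Gamma(g\psi)\rangle\le\langle g\psi,g\psi\rangle=\langle g\psi,\Gamma\psi\rangle.$$

Hence $\langle g\psi,\Gamma((1-g)\psi)\rangle\ge0$. The operator $\gamma_{t+1}$ contributes nothing, because $g$ is even. Since $\psi\psi_l=c^{\,l-1}\rho_l$, the inequality reads

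$$\sum_{l=1}^t\varepsilon\beta^{\,l-1}\,\mathbb E\big[\rho_l\,x_l\,g\,(1-g\circ L_l)\big]\ge0. \tag{3.3}$$

**Monotonicity.** Because $g$ is an increasing indicator, $g(1-g\circ L_l)$ equals $g-g\circ L_l$ when $s_l=1$ and vanishes when $s_l=-1$. Therefore

$$x_l\,g\,(1-g\circ L_l)=\tfrac12(x_l+x_{l-1})(g-g\circ L_l).$$

The substitution $x\mapsto L_lx$ preserves $\rho_l$ and $x_l$ and negates $x_{l-1}$. So the term with $x_l$ averages to zero against $\rho_l$, and the expectation in (3.3) equals $\mathbb E[x_{l-1}\rho_lg]$. This proves (3.2). □

*Proof of Theorem 3.2 when $\delta\le\varepsilon^2$.* Changing the bias one toss at a time gives, for either choice of sign,

$$\rho_0-\prod_{i=0}^t(1\pm\delta x_i)=(\varepsilon\mp\delta)\sum_{j=0}^t\Big(\prod_{i<j}(1\pm\delta x_i)\Big)x_j\rho_{j+1}.$$

Multiply by $g/(\varepsilon\mp\delta)$, take expectations, and average over the two signs. With

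$$\pi_j=\frac12\prod_{i<j}(1+\delta x_i)+\frac12\prod_{i<j}(1-\delta x_i),$$

the result is

$$\frac{\varepsilon}{\varepsilon^2-\delta^2}\big(\mathbb E_\varepsilon[g]-\mathbb E_\delta[g]\big)=\sum_{j=0}^{t-1}\mathbb E[\pi_jx_j\rho_{j+1}g]. \tag{3.4}$$

The term $j=t$ has been dropped because $\pi_tx_tg$ is odd.

Set $\kappa_0=1$ and $\kappa_u=\pi_u-\beta\pi_{u-1}$. Since $\pi_u\ge(1-\delta)\pi_{u-1}$ and $\delta\le\varepsilon^2$, we have $\kappa_u\ge0$. Also, $\kappa_u$ is an even function of $x_0,\dots,x_{u-1}$, so it is determined by $s_1,\dots,s_u$. As $\pi_j=\sum_{u\le j}\beta^{j-u}\kappa_u$, the right side of (3.4) equals

$$\sum_{u=0}^{t-1}\mathbb E\Big[\kappa_u\sum_{j=u}^{t-1}\beta^{j-u}\,\mathbb E[x_j\rho_{j+1}g\mid s_1,\dots,s_u]\Big].$$

Given $s_1,\dots,s_u$, the tosses $x_u,\dots,x_t$ are uniform and $g$ is an increasing indicator in $s_{u+1},\dots,s_t$. By Lemma 3.3, each inner sum is nonnegative. This proves (3.1). □

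The case $\delta\ge1/\sqrt2$ needs a different argument, given in Appendix A. Theorem 3.1 does not use it.

### 3.2. From Coins to Dice

**Lemma 3.4 (Transfer).** *Suppose that $\mathbf p$ and $\mathbf q$ agree outside two states $a,b$ with $p_a+p_b>0$. If*

$$\varepsilon=\frac{|p_a-p_b|}{p_a+p_b}\qquad\text{and}\qquad\delta=\frac{|q_a-q_b|}{q_a+q_b}$$

*satisfy the hypotheses of Theorem 3.2, then $\mathbf p\preceq\mathbf q$.*

*Proof.* Merge $a$ and $b$ into one state. The two sources then have the same law, so we generate a single merged sequence for both. In each source, the merged positions are filled with $a$ or $b$ by a coin, of bias $\pm\varepsilon$ and $\pm\delta$ respectively. Couple these coins by Theorem 3.2.

The merged positions in a window $I$ form a block of consecutive tosses. The states $a,b$ contribute $0$ to $N_I$ if this block is empty, $2$ if it contains a change, and $1$ otherwise. Every change for $\mathbf p$ is a change for $\mathbf q$, and the other states contribute equally to both counts. □

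*Proof of Theorem 3.1.* Assume $p_1=\theta$. If $p_2,\dots,p_n$ are not all equal, replace the largest and smallest of them by their average. By Lemma 3.4 with $\delta=0$, this moves the distribution up in $\preceq$.

Let $d$ be the difference of the two probabilities. The step lowers $V=\sum_{i\ge2}(p_i-\varphi)^2$ by $d^2/2$, and $V\le(n-1)d^2$. Repeating the step therefore drives $V$ to zero, and the distributions converge to $\mathbf p_\theta$. The relation $\preceq$ is transitive and preserved under limits. □

We now compare sources of different min-entropy. Put

$$K=3+2\sqrt2,\qquad\theta_*=\frac{K}{K+n-1}.$$

**Theorem 3.5 (Threshold).** *If $\theta\ge\theta_*$, then $\mathbf p\preceq\mathbf p_\theta$ if and only if $H_\infty(\mathbf p)\le H_\infty(\mathbf p_\theta)$.*

*Proof.* If $\mathbf p\preceq\mathbf p_\theta$, comparing the probabilities of a constant sample gives $\sum_ip_i^t\ge\theta^t$ for all $t$. Hence $\max_ip_i\ge\theta$.

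For the converse, first suppose $\theta>\theta_*$, which means $\theta>K\varphi$. Choose $\eta_0>0$ with $\theta-\eta_0\ge K(\varphi+\eta_0)$. For $u\ge\theta$ and $0<\eta\le\eta_0$, move mass $\eta$ from the likeliest state of $\mathbf p_u$ to one other state. The ratio of these two probabilities is still at least $K$, so their bias is at least $(K-1)/(K+1)=1/\sqrt2$. The largest probability is now $u-\eta$. Lemma 3.4 and Theorem 3.1 give $\mathbf p_u\preceq\mathbf p_{u-\eta}$.

Finitely many such steps lead from $u=\max_ip_i$ to $\theta$, and $\mathbf p\preceq\mathbf p_u$ by Theorem 3.1. The case $\theta=\theta_*$ follows from Theorem 3.1 if $\max_ip_i=\theta_*$, and by taking a limit otherwise. □

Since $\log_2K<2.55$, the hypothesis holds whenever $H_\infty(\mathbf p_\theta)\le\log_2n-2.55$. For $n=64$, the block alphabet of the compression estimator in [6], it holds up to $3.56$ bits.

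## 4. Window-Monotone Examples

The partial collection statistic is an average of counts $N_I$, so it is window-monotone. We now treat the collision, collection and compression statistics of [1].

### 4.1. Collision and Collection Statistics

**Statistic 4.1 (Collision, collection).** *Let $T_0=0$, and let $T_i$ be the first time $j$ at which the window $(T_{i-1},j]$ contains a repeated state. The collision statistic is $T_k/k$.*

*Let $U_0=0$, and let $U_i$ be the first time $j$ at which $(U_{i-1},j]$ contains all $n$ states or has a prescribed length $\Delta$. The collection statistic is $U_k/k$.*

These depend only on the first $k(n+1)$ and $k\Delta$ outputs, respectively.

**Proposition 4.2.** *The collision statistic and the negative of the collection statistic are window-monotone.*

*Proof.* Let $x\sqsubseteq y$, and assume inductively that $T_{i-1}(x)\le T_{i-1}(y)$. The window $I=(T_{i-1}(y),T_i(y)]$ satisfies $N_I(x)\le N_I(y)<|I|$. So $x$ has a repeat in $I$, and $T_i(x)\le T_i(y)$.

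Similarly, assume $U_{i-1}(y)\le U_{i-1}(x)$. The window $(U_{i-1}(x),U_i(x)]$ either has length $\Delta$ or contains all states in $x$, and hence in $y$. In both cases $U_i(y)\le U_i(x)$. □

### 4.2. Compression Statistic

**Statistic 4.3 (Compression).** *Let $A_s$ be the distance from time $s$ back to the previous occurrence of the state $X_s$, or $s$ if there is none. For a concave nondecreasing function $\zeta$, such as $\log_2$, and a dictionary of length $r$, put*

$$S_{r,k}=\frac1k\sum_{s=r+1}^{r+k}\zeta(A_s).$$

**Proposition 4.4.** *The statistic $S_{0,k}$ is window-monotone. For every $r$, and for $\theta=\max_ip_i$,*

$$\mathbb P_{\mathbf p}[S_{r,k}\ge m]\le\mathbb P_{\mathbf p_\theta}\Big[S_{r,k}\ge m-\frac nk\big(\zeta(r+1)-\zeta(1)\big)\Big]. \tag{4.1}$$

*Proof.* On $\{1,\dots,k\}$, a concave nondecreasing function is a constant plus a nonnegative combination of the functions $a\mapsto\min(a,\ell)$. For each $\ell\ge1$,

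$$\sum_{s=1}^k\min(A_s,\ell)=\sum_{i=1}^kN_{[i,\,\min(i+\ell-1,\,k)]}.$$

Indeed, both sides count the pairs $(i,s)$ such that $s$ is the first occurrence of its state in the $i$th window on the right. This proves the first claim.

Let $S'$ be the statistic $S_{0,k}$ computed on the outputs $r+1,\dots,r+k$ alone. Its terms agree with those of $S_{r,k}$, except at the first occurrence of each state after time $r$. At such a time $s$, it uses $s-r$ in place of $A_s\in[s-r,s]$. By concavity,

$$0\le S_{r,k}-S'\le\frac nk\big(\zeta(r+1)-\zeta(1)\big).$$

Applying Theorem 3.1 to $S'$ gives (4.1). □

Some correction in (4.1) is necessary. Take $\zeta=\log_2$, $r=10$, $k=1$ and $\mathbf p=(\frac12,\frac25,\frac1{10})$. The statistic attains its largest value with probability $\sum_ip_i(1-p_i)^{10}$. This exceeds $0.037$ for $\mathbf p$ and is below $0.029$ for $\mathbf p_{1/2}$. An evaluator who wants an exact test can use $S'$ instead.

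## 5. Exact Entropy Measurements

Fix the sample size and a window-monotone statistic $S$, and write

$$Q(\theta,m)=\mathbb P_{\mathbf p_\theta}[S\ge m].$$

### 5.1. Exact Tests

**Test 5.1 (Exact).** *Choose an error level $\alpha\in(0,1)$. If the observed value of $S$ is $m$, report*

$$H_{est}(m)=-\log_2\sup\{\theta\in[\tfrac1n,1]:Q(\theta,m)>\alpha\}.$$

*If the set is empty, report $\log_2n$.*

**Theorem 5.2.** *The following hold for iid sources on $n$ states.*

1. **Worst case.** *For $\theta\in[\frac1n,1]$,*
$$\max_{H_\infty(\mathbf p)\le-\log_2\theta}\mathbb P_{\mathbf p}[S\ge m]=\max_{\theta\le u\le\max(\theta,\theta_*)}Q(u,m).$$
*In particular, the maximum equals $Q(\theta,m)$ when $\theta\ge\theta_*$.*

2. **Validity.** *For every $\mathbf p$, we have $\mathbb P_{\mathbf p}[H_{est}(S)>H_\infty(\mathbf p)]\le\alpha$.*

3. **Optimality.** *If $h$ is nondecreasing, is bounded above by $\log_2n$, and satisfies part 2 in place of $H_{est}$, then $h\le H_{est}$.*

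*Proof.* Part 1 follows from (2.1) and Theorems 3.1 and 3.5.

For part 2, let $\theta=\max_ip_i$. An overestimate implies $Q(\theta,S)\le\alpha$. This event is upward closed in $S$, so by Theorem 3.1 its probability under $\mathbf p$ is at most its probability under $\mathbf p_\theta$. The latter is at most $\alpha$, because $Q(\theta,\cdot)$ is the tail function of $S$ under $\mathbf p_\theta$.

For part 3, suppose $h(m)>H_{est}(m)$. Then some $\theta$ satisfies $Q(\theta,m)>\alpha$ and $-\log_2\theta<h(m)$. Under $\mathbf p_\theta$, the rule $h$ overestimates whenever $S\ge m$. This has probability greater than $\alpha$, a contradiction. □

### 5.2. Batteries of Tests

Any nondecreasing function of window-monotone statistics is window-monotone. So Theorem 5.2 applies to a whole battery computed on the same data. For example, $S$ may be the maximum, the minimum or the average of the estimates that Test 5.1 produces from the collision, partial collection and dictionary-free compression statistics. The worst-case error of the combined rule is attained within the near-uniform family, so it can be calibrated without a union bound. The infinite coupling of section 2 gives the same conclusion for a sequential rule that accepts as soon as a window-monotone statistic crosses a prescribed boundary.

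For $\theta\ge\theta_*$, the function $Q$ need not be computed. Simulate $B$ independent samples from $\mathbf p_\theta$, and let $R$ count those whose statistic is at least the observed one. Then $(R+1)/(B+1)$ is a valid $p$-value for the whole hypothesis $H_\infty\le-\log_2\theta$. Under $\mathbf p_\theta$, this is the usual exchangeability argument for Monte Carlo tests. By Theorem 3.5, any other source in the hypothesis makes $R$ stochastically larger.

## 6. Limits of the Coupling

Two natural strengthenings fail already for a coin of bias $0<\varepsilon<1$ and a fair coin.

First, the coupling cannot be built online, with each new toss having its own law given both pasts. After the biased coin shows its rarer side, it changes with probability $(1+\varepsilon)/2$, while the fair coin changes with probability $\frac12$.

Second, windows cannot be replaced by arbitrary sets of times. If they could, a nonconstant biased sequence would have to equal the fair sequence up to sign. Its change set would then have probability at most $2^{-t}$. But the change set $\{1\}$ has probability at least $\frac{1-\varepsilon}2\big(\frac{1+\varepsilon}2\big)^t$, which is greater for large $t$.

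We have not been able to remove the restriction on $\delta$ in Theorem 3.2.

**Problem 6.1.** *Does the conclusion of Theorem 3.2 hold for all $0\le\delta\le\varepsilon\le1$?*

A positive answer would give $\mathbf p\preceq\mathbf q$ whenever $\mathbf p$ majorizes $\mathbf q$, by the proof of Lemma 3.4. It would extend Theorem 3.5 to all thresholds. It would also make the inverted near-uniform source of [1] the least source of its min-entropy, and so give exact upper confidence bounds. Our results give lower confidence bounds only.

## A. Heavily Weighted Coins

*Proof of Theorem 3.2 when $\delta\ge1/\sqrt2$.* Let $g$ be an increasing indicator. By (3.1), it suffices to show that $\frac d{d\varepsilon}\mathbb E_\varepsilon[g]\ge0$ for $1/\sqrt2\le\varepsilon<1$.

Extend the tosses to an *iid* sequence of bias $\varepsilon$ indexed by $\mathbb Z$. For a finite word $v$ in the letters $+$ and $-$, define

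$$[v]=\sum_{i\in\mathbb Z}\operatorname{Cov}_\varepsilon\big(g,\mathbf 1\{v\text{ occurs starting at }i\}\big).$$

Only positions overlapping $\{0,\dots,t\}$ contribute, so $|[v]|\le(t+|v|)\,\mathbb P_\varepsilon[v]$. Moreover,

$$[v]=[v+]+[v-]=[+v]+[-v].$$

Let $P_k=[+^k]$ and $M_k=[-^k]$, where powers denote repeated letters. Differentiating the product law gives $P_1=\frac{1-\varepsilon^2}{2}\frac d{d\varepsilon}\mathbb E_\varepsilon[g]$, so we must show $P_1\ge0$. We have $M_1=-P_1$ and $P_1-P_2=[+-]=M_1-M_2$. Hence

$$P_2-M_2=2P_1. \tag{A.1}$$

Flipping a complete run removes two changes and creates none. So, at every position, the conditional mean of $g$ given the word $+\,{-}^k\,+$ is at most its conditional mean given $+^{k+2}$. The same holds with the letters exchanged. Put $\tau=(1-\varepsilon)/(1+\varepsilon)$. Summing over positions and using inclusion–exclusion gives, for $k\ge1$,

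$$\begin{aligned}
M_k-2M_{k+1}+M_{k+2}&=[+\,{-}^k\,+]\le\tau^kP_{k+2},\\
\tau^k(P_k-2P_{k+1}+P_{k+2})&=\tau^k[-\,{+}^k\,-]\le M_{k+2}.
\end{aligned} \tag{A.2}$$

Our assumption on $\varepsilon$ says that $0<\tau\le3-2\sqrt2$. The function $(\lambda-2)/(\lambda(\lambda-1))$ equals $0$ at $\lambda=2$ and $3-2\sqrt2$ at $\lambda=2+\sqrt2$. So we may choose $\lambda>2$ at which it equals $\tau$. Put

$$\mu=\tau\lambda=\frac{\lambda-2}{\lambda-1}<1,\qquad\text{so that}\qquad(\lambda-1)(1-\mu)=1.$$

Since $|P_k|\le t+k$ and $|M_k|\le(t+k)\tau^k$, the series

$$\mathcal P=\sum_{k\ge1}\mu^kP_{k+2},\qquad\mathcal M=\sum_{k\ge1}\lambda^kM_{k+2}$$

converge absolutely. Multiplying (A.2) by $\lambda^k$ and summing over $k$, we obtain

$$\begin{aligned}
\mathcal P-(\lambda-1)^2\mathcal M-\lambda M_1-\lambda(\lambda-2)M_2&\ge0,\\
\mathcal M-(1-\mu)^2\mathcal P-\mu P_1-\mu(\mu-2)P_2&\ge0.
\end{aligned}$$

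Add $(\lambda-1)^2$ times the second inequality to the first. Both series cancel, leaving

$$-\lambda M_1-(\lambda-1)(\lambda-2)P_1+\lambda(\lambda-2)(P_2-M_2)\ge0.$$

By (A.1) and $M_1=-P_1$, the left side equals $(\lambda^2-2)P_1$. Since $\lambda>2$, we conclude that $P_1\ge0$. □
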